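# Independently Randomizing Forecasters Can Be Jointly Calibrated If and Only If They Form a Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine which organizations enable a group of forecasters to be jointly calibrated or, equivalently, to have no internal (swap) regret as a coalition under quadratic loss. Each of $n$ providers forecasts the demand of its own microgrid, which is an arbitrary bounded individual sequence. It observes the past demands prescribed by a fixed sharing network, and nothing else. We prove that, when the providers randomize independently, joint calibration is attainable if, and only if, they can be ranked so that each one observes all those ranked before it. In any other network, the worst-case error is at least $2^{-19}/n$ at every horizon $T$. In particular, two isolated forecasters cannot be calibrated together, and the grand coalition is the only coalition structure that succeeds. The proof feeds the forecasters with majorities of their own forecasts along an infinite tree. The impossibility persists when their random inputs have maximal correlation below 1. A common seed hidden from Nature removes it, but slowly: for fixed $n$ and any network which is not a hierarchy, the optimal error is then of order $1/\log T$.

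**Keywords:** Distributed Learning; Calibration; Internal Regret; Information Sharing; Coalition

## 1 Introduction

This article asks how much information forecasters have to share for their forecasts to be reliable when they are read together. The question comes from the smart grid model of Le Cadre and Bedo [13]. There, providers forecast hidden individual sequences, and a coalition is a group whose members both share their information and align their forecasts. The authors argue that production should be forecast by the grand coalition. They leave each provider to forecast its own demand, because the microgrids do not interact.

For external regret this separation is harmless, since the regret of the coalition on the demand forecasts is the sum of the regrets of its members. Internal regret, the second criterion used in [13], does not decompose in this way. An operator who reads all the forecasts may find that one provider's forecast predicts another provider's error, and may then improve on them with a fixed correction rule. Forecasts which admit no such correction are *jointly calibrated*.

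We identify all the sharing networks in which joint calibration can be guaranteed. Throughout, the network is the only channel between providers. We call it a *hierarchy* if the providers can be ranked so that each one observes the past demands of all its predecessors.

- **In a hierarchy**, independent randomization is enough for the calibration error to tend to 0.
- **In any other network**, independently randomizing providers have worst-case error at least $2^{-19}/n$, whatever the horizon. Their internal regret as a coalition is therefore linear. For two isolated providers, we show more: they cannot both be unbiased and have errors uncorrelated with the other's forecast.
- **With a common seed** hidden from Nature, and for fixed $n$, the optimal error in any network which is not a hierarchy is of order $1/\log T$. Error $\varepsilon$ can be reached with $O(\log(1/\varepsilon))$ common bits, and this order is necessary.

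The second statement is the main contribution. The obstruction is not statistical, since it does not weaken with time.

For a single forecaster, Oakes showed that deterministic rules cannot be calibrated on all sequences [14], and Foster and Vohra showed that randomized rules can [9]. Kakade and Foster [11], and later Foster and Hart [8], obtained deterministic forecasts which pass continuous tests, so that randomness is only needed for rounding. Providers who share everything can thus be jointly calibrated without common randomness. Our result shows that, once observations are private, an impossibility returns which private randomization does not cure.

The closest work on groups of learners is that of Collina et al. [5], who characterize the convex sets which several learners can approach without shared randomness. Their criterion is a half-space condition on the stage game. Calibration meets such a condition to any accuracy, by the fixed point argument of [11], so our obstruction is of another kind. In multi-player bandits, square-root regret needs neither communication nor shared randomness [10], but there the actions of a player affect what the others observe.

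Recent work on calibration in high dimension gives tree-based forecasters [6], [15], a forecaster with harmonic weights [7], and lower bounds [6], [15], [17]. These lower bounds are superpolynomial only when the dimension grows, because a centralized forecaster in fixed dimension needs only polynomially many periods in $1/\varepsilon$. Ours hold in dimension 2. The two upper bounds of Section 5 use the forecasters of [6], [7], [15], and we claim no novelty for them.

Our proofs borrow several other tools. The impossibility proof uses the two-copy method for recursive tree processes [1] and the noise sensitivity of recursive majority [2]. The strategy for hierarchies combines the fixed point idea of [11] with slow and fast players, as in [3]. The logarithmic lower bound adapts the dyadic analysis of triangular truncation [12] to nonlinear maps.

Section 2 presents the model. Hierarchies are treated in Section 3. Section 4 proves the impossibility and states the characterization. Section 5 studies common seeds, and Section 6 concludes.

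### Notations

| Symbol | Meaning |
|---|---|
| $n$, $T$ | Number of providers, horizon |
| $V_i$ | Providers whose demand is observed by provider $i$ |
| $x^i_t$, $a^i_t$ | Demand and forecast of provider $i$ at period $t$ |
| $x_t$, $a_t$ | Vectors of all demands and all forecasts at period $t$ |
| $\xi_i$ | Random input of provider $i$ |
| $K_i$ | Joint calibration error of provider $i$ |
| $R$ | Internal (swap) regret of the coalition, per period |
| $\langle u,v\rangle$ | $\frac1T\sum_t u_tv_t$, for sequences $u,v$ |
| $\lVert u\rVert_1$ | $\frac1T\sum_t\lvert u_t\rvert$, for a sequence $u$ |
| $\lVert\cdot\rVert$ | Euclidean norm on $\mathbb R^n$ |
| $\mathbf 1$ | Constant sequence equal to 1 |

## 2 The model

### 2.1 Description of the agents

There are $n\ge2$ providers, each attached to one microgrid. In [13], a provider with penalty coefficient $\gamma$ and demand forecast $f$ posts the price $p=(f+\gamma)/2$. In the shortage regime studied there, if the true demand is $\nu$, the part of its profit which depends on $f$ is

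$$(p-\gamma)(\nu-p)=\tfrac14(\nu-\gamma)^2-\tfrac14(f-\nu)^2 .$$

Its loss is therefore quadratic and does not involve the other providers. We study this part of the game. After a common affine change of units, demands and forecasts belong to $[-1,1]$, and the total loss at period $t$ is proportional to $\|x_t-a_t\|^2$.

**Definition 1.** *A sharing network is a family of sets $V_i\subseteq\{1,\dots,n\}$ with $i\in V_i$. Provider $i$ sees provider $j$ if $j\in V_i$.*

- *The network is a hierarchy if the providers can be numbered so that $\{1,\dots,i\}\subseteq V_i$ for every $i$.*
- *A blind cycle is a cyclic list of at least two distinct providers, none of whom sees the next one.*

A network is a hierarchy if, and only if, it has no blind cycle. Indeed, draw an arc from $i$ to $j$ whenever $i$ does not see $j$. This graph is acyclic exactly when some numbering makes all its arcs go forward.

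### 2.2 Repeated game setting

The providers agree on their strategies, which may depend on $T$. Nature, knowing the strategies, fixes a *demand profile* $(x^i_t)_{i\le n,\,t\le T}$. Then each provider receives a random input $\xi_i$, which contains all the randomness it will use. At each period $t$:

1. Provider $i$ issues a forecast $a^i_t\in[-1,1]$, which is a measurable function of $\xi_i$ and of $(x^j_s)_{j\in V_i,\,s<t}$.
2. Provider $i$ observes $x^j_t$ for every $j\in V_i$.

The providers do not observe each other's forecasts and exchange no messages. They *randomize independently* if $\xi_1,\dots,\xi_n$ are independent. They have a *common seed* if $\xi_1=\dots=\xi_n$.

### 2.3 Calibration and internal regret definitions

For a forecast vector $c$, let $N_c$ be the number of periods with $a_t=c$, and let $M_c=\sum_{t:\,a_t=c}(x_t-c)$, with coordinates $M^i_c$. The joint calibration error of provider $i$ is

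$$K_i=\frac1T\sum_c|M_c^i|=\max_{\varphi}\frac1T\sum_{t=1}^T\varphi(a_t)\,(x^i_t-a^i_t),\tag{1}$$

where $\varphi$ ranges over the functions from $[-1,1]^n$ to $[-1,1]$. The *error* of a strategy profile is the supremum of $\mathbb EK_i$ over all providers and demand profiles. Joint calibration is *attainable* if there are strategy profiles whose error tends to 0 as $T\to\infty$.

The internal regret of the coalition, in its swap form and per period, is

$$R=\max_{\psi}\frac1T\sum_{t=1}^T\Big(\|x_t-a_t\|^2-\|x_t-\psi(a_t)\|^2\Big),\tag{2}$$

where $\psi$ ranges over the maps from $[-1,1]^n$ to itself. The two criteria are linked by the following standard inequalities.

**Lemma 2.** $\ \sum_iK_i^2\le R\le2\sum_iK_i$.

*Proof of Lemma 2.* The best choice of $\psi(c)$ is the mean of $x_t$ over the periods with $a_t=c$. Hence $R=\frac1T\sum_{c:\,N_c>0}\|M_c\|^2/N_c$. The lower bound follows from the Cauchy–Schwarz inequality and $\sum_cN_c=T$. The upper bound follows from $|M^i_c|\le2N_c$. $\square$

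## 3 Hierarchical game resolution

In this section, provider $i$ sees providers $1,\dots,i$. The difficulty is that each provider must be calibrated conditionally on the forecasts of its successors, which it cannot compute. We make the successors change their plans slowly, and we let each provider guard against all their possible plans at once.

Let $\Gamma$ be a regular grid of $[-1,1]$ with spacing $h$, containing both endpoints. For $\gamma\in\Gamma$, put $w_\gamma(z)=(1-|z-\gamma|/h)_+$. These functions sum to 1 on $[-1,1]$. For $c\in\Gamma^n$ and $p\in[-1,1]^n$, put $w_c(p)=\prod_iw_{c_i}(p^i)$.

**Lemma 3.** *In a hierarchy, for every $\delta>0$ there are deterministic strategies, with forecasts $p^i_t$, and a constant $C$ such that, for every demand profile and all $T$, $i$ and $c\in\Gamma^n$,*

$$\Big|\sum_{t=1}^Tw_c(p_t)\,(x^i_t-p^i_t)\Big|\le\delta T+C .$$

*Proof of Lemma 3.* For $i=n,n-1,\dots,1$, define successively a finite set of *tests*

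$$J_i=\{-1,1\}\times\Gamma^n\times D_{i+1}\times\dots\times D_n$$

and a finite set $D_i$ of *plans*. The plans are probability vectors on $J_i$, chosen so that every probability vector on $J_i$ is within $\ell_1$ distance $\delta/4$ of a plan.

**A table of forecasts.** A *table* $\pi$ assigns a number $\pi(d_1,\dots,d_i)\in[-1,1]$ to every $i$ and every $(d_1,\dots,d_i)\in D_1\times\dots\times D_i$. For $d=(d_1,\dots,d_n)$, write

$$\pi[d]=\big(\pi(d_1),\pi(d_1,d_2),\dots,\pi(d_1,\dots,d_n)\big).$$

For a test $j=(s,c,d_{i+1},\dots,d_n)\in J_i$, put $\varphi_j(d_1,\dots,d_i)=s\,w_c(\pi[d])$. Finally, put

$$S(d_1,\dots,d_i)=\sum_{j\in J_i}d_i(j)\,\varphi_j(d_1,\dots,d_i).$$

Each value of $S$ is a continuous function of the table. Replace every entry of $\pi$ by the projection on $[-1,1]$ of the corresponding entry of $\pi+S$. This is a continuous map from a finite-dimensional cube to itself, so it has a fixed point by Brouwer's theorem. At a fixed point, an entry equals $1$ if its value of $S$ is positive, and $-1$ if that value is negative. Therefore

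$$S(d_1,\dots,d_i)\,\big(z-\pi(d_1,\dots,d_i)\big)\le0\quad\text{for all }z\in[-1,1].\tag{3}$$

The providers agree on this table before the game.

**The strategies.** Choose an integer $B$ such that $4\sqrt{\ln|J_i|/(2B)}\le\delta/2$ for all $i$. Provider $i$ divides time into *stages* of $B^{i-1}$ periods, and into *epochs* of $B$ stages. It holds a plan $d_{i,t}\in D_i$ which is constant on each stage, and forecasts

$$p^i_t=\pi(d_{1,t},\dots,d_{i,t}).$$

The *gain* of a test $j\in J_i$ in a stage is the average over that stage of $\varphi_j(d_{1,t},\dots,d_{i,t})(x^i_t-p^i_t)$. It lies in $[-2,2]$. In each epoch, provider $i$ runs exponential weights afresh on these gains. At each stage, its plan is a nearest element of $D_i$ to the current weight vector, with ties broken by a fixed rule.

By induction on $i$, the plan $d_{i,t}$ is a function of the demands of providers $1,\dots,i$ before $t$. Thus provider $i$ can compute its forecasts and gains.

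**The guarantee.** By (3), the gain averaged under the plan is at most 0 in every stage. The gain averaged under the weight vector is then at most $\delta/2$. On any sequence of $B$ gain vectors in $[-2,2]^{J_i}$, exponential weights has regret at most $4\sqrt{B\ln|J_i|/2}$ [4, Theorem 2.2]. Hence every test has average gain at most $\delta$ in every complete epoch.

An epoch of provider $i$ lies within one stage of each of its successors. Their plans therefore keep constant values $d_{i+1},\dots,d_n$ during that epoch. The two tests $(\pm1,c,d_{i+1},\dots,d_n)$ show that the average of $w_c(p_t)(x^i_t-p^i_t)$ over the epoch lies in $[-\delta,\delta]$. We sum over the epochs, and take $C=2B^n$ to cover the last incomplete one. $\square$

**Proposition 4.** *In a hierarchy, joint calibration is attainable with independent randomization.*

*Proof of Proposition 4.* Apply Lemma 3 with $\delta=h/|\Gamma|^n$. Provider $i$ announces $a^i_t=\gamma$ with probability $w_\gamma(p^i_t)$, independently across providers and periods. Then $|a^i_t-p^i_t|\le h$ and $\mathbb P(a_t=c)=w_c(p_t)$. For each $c$, the variance of $\sum_{t:\,a_t=c}(x^i_t-p^i_t)$ is at most $4T$. Consequently,

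$$\mathbb EK_i\le h+|\Gamma|^n\Big(\delta+\frac CT+\frac2{\sqrt T}\Big).$$

The right-hand side tends to $2h$, and $h$ can be taken arbitrarily small. $\square$

## 4 Distributed learning game

We now assume that the network has a blind cycle. We first extract from it two isolated forecasters, and then construct sequences on which they fail.

### 4.1 Reduction to two isolated providers

A map $F:\{-1,1\}^T\to[-1,1]^T$ is *causal* if $F(x)_t$ depends only on $x_1,\dots,x_{t-1}$.

**Lemma 5.** *Let providers $1,\dots,\ell$ form a blind cycle, in this order. Assume that $\mathbb EK_i\le\varepsilon$ for all $i$ and all demand profiles with values $\pm1$. The joint law of the random inputs is arbitrary. Then there are random causal maps $\alpha$ and $\beta$, determined by $\xi_{\ell-1}$ and by $\xi_\ell$ respectively, such that for all $x,y\in\{-1,1\}^T$:*

*(i) the four numbers*

$$\mathbb E\langle\mathbf 1,x-\alpha(x)\rangle,\quad\mathbb E\langle\beta(y),x-\alpha(x)\rangle,\quad\mathbb E\langle\mathbf 1,y-\beta(y)\rangle,\quad\mathbb E\langle\alpha(x),y-\beta(y)\rangle$$

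*are at most $(4\ell-7)\varepsilon$ in absolute value;*

*(ii) $\mathbb E\|\alpha(x)-\beta(x)\|_1\le2\varepsilon$.*

*Proof of Lemma 5.* Write $a^i[Z]$ for the forecasts of provider $i$ on the demand profile $Z$. The same random inputs are used for all profiles.

Suppose that providers $i$ and $j$ have the same demands in $Z$. Apply (1) to $j$ with $\varphi(c)=\operatorname{sign}(c_i-c_j)$, and to $i$ with $-\varphi$. Adding the two inequalities gives

$$\mathbb E\big\|a^i[Z]-a^j[Z]\big\|_1\le2\varepsilon.\tag{4}$$

For $0\le m\le\ell$, let $Z_m$ give the sequence $x$ to providers $1,\dots,m$, the sequence $y$ to providers $m+1,\dots,\ell$, and the sequence $\mathbf 1$ to all others. The profile $Z_\ell$ depends only on $x$, and $Z_0$ only on $y$. Define

$$\alpha(x)=a^{\ell-1}[Z_\ell],\qquad\beta(y)=a^\ell[Z_0].$$

When $y=x$ these two profiles coincide, so (ii) follows from (4).

Provider $\ell$ does not see provider 1, hence $a^\ell[Z_1]=\beta(y)$. For $1\le m<\ell$, provider $m$ does not see provider $m+1$, hence $a^m[Z_m]=a^m[Z_{m+1}]$. Moreover, providers $m$ and $m+1$ have the same demands in $Z_{m+1}$. Alternating these equalities with $\ell-2$ applications of (4), we obtain

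$$\mathbb E\big\|a^1[Z_1]-\alpha(x)\big\|_1\le2(\ell-2)\varepsilon .$$

On the profile $Z_1$, apply (1) to provider 1 with $\varphi(c)=\pm1$ and $\varphi(c)=\pm c_\ell$. Apply it to provider $\ell$ with $\varphi(c)=\pm1$ and $\varphi(c)=\pm c_1$. This bounds the four numbers of (i) by $\varepsilon$, with $a^1[Z_1]$ in place of $\alpha(x)$. Substituting $\alpha(x)$ changes each of them by at most $4(\ell-2)\varepsilon$. $\square$

### 4.2 Analysis of two isolated providers

The next proposition is the core of the article.

**Proposition 6.** *Let $T\ge1$ and let $F_0,F_1$ be causal maps. Assume that, for $i\in\{0,1\}$ and all $x,y\in\{-1,1\}^T$,*

$$|\langle\mathbf 1,x-F_i(x)\rangle|\le\delta\qquad\text{and}\qquad|\langle F_{1-i}(y),x-F_i(x)\rangle|\le\delta.\tag{5}$$

*Then $\delta>2^{-17}$.*

Condition (5) forces each map to predict accurately the sign of a short linear combination of outputs of the other. We iterate this operation along an infinite tree. If the predictions at period $t$ are accurate, the tree computes a recursive majority with little noise, so its root is sensitive to arbitrarily deep perturbations. Causality, on the other hand, makes the root depend on $t$ levels only.

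*Proof of Proposition 6.*

**Step 1: construction.** The nodes are the finite words $v$ over $\{1,2,3\}$, and the children of $v$ are $v1,v2,v3$. The *type* of a node is the parity of its length. Each node has a label

$$\lambda_v=(\theta_v,\sigma_{v,1},\sigma_{v,2},\sigma_{v,3}),$$

where $\theta_v$ is uniform on $[-1,1]$ and the $\sigma_{v,j}$ are uniform signs. All these variables are independent. For a node $v$ of type $i$, define three sequences by

$$m^v=\theta_v\mathbf 1+\sum_{j=1}^3\sigma_{v,j}f^{vj},\qquad z^v_t=\operatorname{sign}(m^v_t),\qquad f^v=F_i(z^v),\tag{6}$$

with $\operatorname{sign}(0)=1$.

Although the tree has no leaves, (6) has a unique solution, by induction on $t$. Once all the $z^v_s$ with $s<t$ are known, causality determines all the $f^v_t$, and these determine all the $m^v_t$ and $z^v_t$. The same induction shows:

$$z^v_t\text{ depends only on the labels of }v\text{ and of its descendants at distance at most }t-1.\tag{7}$$

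In particular, the sequences at the three children of $v$ are independent of each other and of $\lambda_v$. The law of $(m^v,z^v,f^v)$ depends only on the type of $v$. For $v$ of type $i$, put

$$e_{i,t}=\mathbb E\,|z^v_t-f^v_t| .$$

**Step 2: the predictions are accurate on average.** Since $z^v_t$ is the sign of $m^v_t$ and $|f^v_t|\le1$, we have

$$m^v_t\,(z^v_t-f^v_t)=|m^v_t|\,|z^v_t-f^v_t| .$$

For every realization of the labels, (5) applies to each of the four terms of $m^v$. Hence

$$\frac1T\sum_t|m^v_t|\,|z^v_t-f^v_t|=\langle m^v,z^v-f^v\rangle\le4\delta .$$

The variable $\theta_v$ is independent of the other terms of $m^v_t$, so $\mathbb P(|m^v_t|\le\eta)\le\eta$ for every $\eta>0$. Using $|z^v_t-f^v_t|\le2$, we get

$$\mathbb E\big[|m^v_t|\,|z^v_t-f^v_t|\big]=\int_0^\infty\mathbb E\big[|z^v_t-f^v_t|\,;\ |m^v_t|>\eta\big]\,d\eta\ \ge\int_0^\infty(e_{i,t}-2\eta)_+\,d\eta=\frac{e_{i,t}^2}4 .$$

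Adding the resulting bounds for the two types gives

$$\frac1T\sum_t\big(e_{0,t}^2+e_{1,t}^2\big)\le32\,\delta.\tag{8}$$

It now suffices to prove that $\max(e_{0,t},e_{1,t})>1/64$ for every $t$, since (8) then gives $32\delta>2^{-12}$. Fix $t$ and assume, for a contradiction, that $e_{0,t}\le1/64$ and $e_{1,t}\le1/64$.

**Step 3: each node is almost a majority.** Put

$$s=\sum_j\sigma_{v,j}z^{vj}_t,\qquad s'=\sum_j\sigma_{v,j}f^{vj}_t,\qquad g^v=\operatorname{sign}(s).$$

Since $|s|\ge1$, we have $g^v=\operatorname{sign}(\theta_v+s)$ almost surely, whereas $z^v_t=\operatorname{sign}(\theta_v+s')$. These signs can differ only if $-\theta_v$ lies between $s$ and $s'$. Given $s$ and $s'$, this has probability at most $|s-s'|/2$. Therefore

$$\mathbb E\,|z^v_t-g^v|\le\mathbb E|s-s'|\le\frac3{64}.\tag{9}$$

**Step 4: resampling the deep labels.** Take a second, independent family of labels. For $k\ge0$, let $z^{v,k}$ be the sequence obtained at $v$ when, in the subtree rooted at $v$, all labels at distance at least $k$ from $v$ are replaced by the new ones. For $v$ of type $i$, put

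$$r_{i,k}=\mathbb E\big[z^v_t\,z^{v,k}_t\big].$$

We show by induction on $k$ that $r_{0,k}\le1/2$ and $r_{1,k}\le1/2$.

For $k=0$, the two variables are independent. They are centered, because replacing $\lambda_v$ by $-\lambda_v$ changes $m^v_t$ into its opposite. Thus $r_{i,0}=0$.

In the computation of $z^{v,k+1}$, the node $v$ keeps its label and its children carry the sequences $z^{vj,k}$. Put $\tilde g^v=\operatorname{sign}\big(\sum_j\sigma_{v,j}z^{vj,k}_t\big)$. The modified labels have the same law as the original ones, so (9) also holds for $z^{v,k+1}_t$ and $\tilde g^v$. Hence

$$r_{i,k+1}\le\mathbb E[g^v\tilde g^v]+\frac3{32}.$$

For signs $u_1,u_2,u_3$, we have

$$\operatorname{sign}(u_1+u_2+u_3)=\tfrac12(u_1+u_2+u_3-u_1u_2u_3).$$

Expand $g^v\tilde g^v$ with this identity. Averaging over the signs $\sigma_{v,j}$ removes the products of distinct monomials. The three pairs $(z^{vj}_t,z^{vj,k}_t)$ are independent, and the product of each pair has mean $r=r_{1-i,k}\le1/2$. It follows that

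$$r_{i,k+1}\le\frac{3r+r^3}4+\frac3{32}\le\frac{13}{32}+\frac3{32}=\frac12 .$$

This completes the induction. But (7) gives $z^{v,t}_t=z^v_t$, so $r_{i,t}=1$. This is the required contradiction. $\square$

### 4.3 Characterization of the successful organizations

Two random inputs $\xi,\xi'$ have *maximal correlation at most $\rho$* if

$$|\operatorname{Cov}(u(\xi),u'(\xi'))|\le\rho\sqrt{\operatorname{Var}u(\xi)\,\operatorname{Var}u'(\xi')}$$

for all bounded measurable functions $u,u'$. Independence corresponds to $\rho=0$.

**Theorem 7.** *With independent randomization, joint calibration is attainable if, and only if, the sharing network is a hierarchy.*

*More precisely, suppose that the network has a blind cycle of length $\ell$, and that the inputs of any two providers on this cycle have maximal correlation at most $\rho<1$. Then, for every $T$ and every strategy profile, there are a demand profile with values $\pm1$ and a provider $i$ such that*

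$$\mathbb EK_i\ge\frac{1-\rho}{2^{19}\,\ell}\qquad\text{and}\qquad\mathbb ER\ge\Big(\frac{1-\rho}{2^{19}\,\ell}\Big)^2 .$$

*Proof of Theorem 7.* By Proposition 4, only the lower bounds remain to be proved. Let $\varepsilon$ be the maximum of $\mathbb EK_i$ over the providers and over the finitely many profiles with values $\pm1$. Take $\alpha,\beta$ from Lemma 5, and define the causal maps $F_0=\mathbb E\alpha$ and $F_1=\mathbb E\beta$.

By the assumption on the inputs,

$$(1-\rho)\big(\operatorname{Var}\alpha(x)_t+\operatorname{Var}\beta(x)_t\big)\le\mathbb E\big(\alpha(x)_t-\beta(x)_t\big)^2\le2\,\mathbb E|\alpha(x)_t-\beta(x)_t| .$$

By Lemma 5(ii), each of these two variances has time average at most $4\varepsilon/(1-\rho)$, for every $x$. Hence, for all $x$ and $y$,

$$\frac1T\sum_t\big|\operatorname{Cov}(\alpha(x)_t,\beta(y)_t)\big|\le\frac{4\rho\varepsilon}{1-\rho}.$$

Together with Lemma 5(i), this shows that (5) holds with

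$$\delta=(4\ell-7)\varepsilon+\frac{4\rho\varepsilon}{1-\rho}\le\frac{4\ell\varepsilon}{1-\rho}.$$

Proposition 6 gives the bound on $\mathbb EK_i$. The bound on $\mathbb ER$ follows from Lemma 2 and Jensen's inequality. $\square$

The maximal correlation between the two components of an i.i.d. sequence of pairs equals that of a single pair [16]. Theorem 7 therefore also covers providers who read an unlimited common stream of fair bits, if each reading is flipped independently with a fixed probability in $(0,1)$.

We now specialize the result to coalition structures.

**Corollary 8.** *Let the providers be partitioned into coalitions. Members of a coalition see each other and may share their random inputs. Distinct coalitions do not see each other and randomize independently. Then joint calibration is attainable only by the grand coalition.*

*Moreover, let $i$ and $j$ belong to distinct coalitions. For every $T$ and every strategy profile, some demand profile makes one of*

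$$\mathbb E\langle\mathbf 1,x^i-a^i\rangle,\quad\mathbb E\langle a^j,x^i-a^i\rangle,\quad\mathbb E\langle\mathbf 1,x^j-a^j\rangle,\quad\mathbb E\langle a^i,x^j-a^j\rangle$$

*larger than $2^{-17}$ in absolute value.*

*Proof of Corollary 8.* The grand coalition is a hierarchy. Otherwise, give the sequence $\mathbf 1$ to all providers other than $i$ and $j$. Apply Proposition 6 to the maps $x^i\mapsto\mathbb Ea^i$ and $x^j\mapsto\mathbb Ea^j$, and use the independence of $a^i$ and $a^j$. By (1), each of the four numbers is bounded in absolute value by $\mathbb EK_i$ or $\mathbb EK_j$. $\square$

The failure is not an artifact of requiring uniform convergence.

**Corollary 9.** *Suppose that the network is not a hierarchy and that the providers play forever, randomizing independently. Then there is one infinite demand profile on which $\limsup_{T\to\infty}\max_i\mathbb EK_i\ge2^{-19}/n$. On this profile, $\max_iK_i$ does not converge to 0 almost surely.*

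*Proof of Corollary 9.* Suppose that the demands are fixed for the first $T_0$ periods. The play over the next $T_1$ periods is again a strategy profile with independent inputs. By Theorem 7, some continuation gives some provider $i$ an error $K_i'$, computed on these $T_1$ periods, with $\mathbb EK_i'\ge2^{-19}/n$. By (1),

$$(T_0+T_1)K_i\ge T_1K_i'-2T_0 .$$

Repeating this construction with $T_1/T_0\to\infty$ proves the first statement. The second follows by bounded convergence. $\square$

In [13], forecasts belong to a finite set. Suppose that forecasts and corrections $\psi$ are restricted to a grid $\Gamma$ of spacing $h$. Correcting only coordinate $i$, to the grid point nearest to its conditional mean, gains at least $K_i^2-h^2/4$ per period. Some single replacement of one forecast vector by another gains at least a fraction $|\Gamma|^{-n}$ of this amount. So, without a hierarchy and with independent randomization, the usual pairwise internal regret of the coalition is also linear as soon as $h\le2^{-19}/n$.

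## 5 Aligned learning strategies

A common seed lets the providers align the way in which they forecast, without sharing any observation. The next theorem measures how far this can replace a hierarchy.

**Theorem 10.** *Fix $n$ and a network which is not a hierarchy. With a common seed, the smallest achievable error is $\Theta(1/\log T)$, and the smallest achievable worst-case value of $\mathbb ER$ is $\Theta(1/\log^2T)$. For every $T$, the error is at least*

$$\frac1{4n\,(10\lceil\log_2T\rceil+1)} .$$

*Proof of Theorem 10.* The upper bounds are proved in Appendix. By Lemma 2, it remains to prove the last statement.

Let $\varepsilon$ be the error, and put $\delta=4n\varepsilon$. Take $\alpha,\beta$ from Lemma 5, and put $F=\mathbb E\alpha$ and $G=\mathbb E\beta$. When we subtract the second number of Lemma 5(i) from the fourth, the term $\mathbb E\langle\alpha(x),\beta(y)\rangle$ cancels. Hence

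$$|\langle F(x),y\rangle-\langle x,G(y)\rangle|\le2\delta\quad\text{for all }x,y\in\{-1,1\}^T.\tag{10}$$

Start from the trivial partition $\mathcal P_0$ of $\{1,\dots,T\}$. Obtain $\mathcal P_{m+1}$ by cutting each interval $I\in\mathcal P_m$ into its first $\lceil|I|/2\rceil$ periods, denoted $I^-$, and the possibly empty remainder $I^+$. Let $X_m$ carry one independent uniform sign on each interval of $\mathcal P_m$, and put

$$\Phi_m=\mathbb E\langle F(X_m),X_m\rangle .$$

Lemma 5(i) gives $\Phi_0\ge1-\delta$. For $m=\lceil\log_2T\rceil$ all intervals are singletons, so causality gives $\Phi_m=0$. It suffices to prove that $|\Phi_m-\Phi_{m+1}|\le10\delta$ for every $m$.

Let $U$ carry independent uniform signs on the sets $I^-$, for $I\in\mathcal P_m$, and vanish elsewhere. Let $W$ be defined in the same way on the sets $I^+$. We compare two cases:

- In the *coupled* case, the signs on $I^-$ and $I^+$ agree, and $U+W$ has the law of $X_m$.
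- In the *independent* case, $U$ and $W$ are independent, and $U+W$ has the law of $X_{m+1}$.

Let $U'$ and $W'$ be copies of $U$ and $W$, independent of each other and of $(U,W)$. Since they are centered,

$$\mathbb E\langle F(U+W),U+W\rangle=\mathbb E\langle F(U+W),U+W'\rangle+\mathbb E\langle F(U+W),U'+W\rangle .$$

By (10), this is within $4\delta$ of

$$\mathbb E\langle U,G(U+W')\rangle+\mathbb E\langle W,G(U'+W)\rangle+\mathbb E\langle U,G(U'+W)\rangle+\mathbb E\langle W,G(U+W')\rangle .$$

The first two terms are the same in both cases. The last two vanish in the independent case.

In the coupled case, the third term vanishes by causality: on $I^-$, the sequence $G(U'+W)$ does not depend on the sign carried by $I^+$. The fourth term equals $\mathbb E\langle U'+W,G(U+W')\rangle$. By (10), it is within $2\delta$ of $\mathbb E\langle F(U'+W),U+W'\rangle$, which vanishes by causality and by the independence of $W'$.

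The two cases therefore differ by at most $4\delta+4\delta+2\delta$. $\square$

Thus aligned providers need $\exp(\Theta(1/\varepsilon))$ periods to reach error $\varepsilon$, whereas the grand coalition needs only polynomially many. The seed itself can be short.

**Proposition 11.** *Suppose that the network is not a hierarchy. Let the providers share a seed with at most $q\ge2$ values, and have private inputs which are independent of each other and of the seed. Then the error is at least $2^{-19}/(nq)$ for every $T$. With a uniform seed, error at most $\sqrt{3/q}+2q^q/T$ is achievable.*

*Proof of Proposition 11.* Some value of the seed has probability at least $1/q$. Conditionally on this value, the providers randomize independently, so Theorem 7 applies. Since $K_i\ge0$, the lower bound follows. The upper bound is proved in Appendix. $\square$

## 6 Conclusion

We have characterized the sharing networks in which independently randomizing providers can be jointly calibrated on all individual sequences: they are exactly the hierarchies. Among coalition structures, only the grand coalition qualifies. For the internal regret of the coalition, this gives a strong form of the thesis of [13] that collaboration is better. It holds even for the demand forecasts, where payoffs do not interact. A common seed can replace a hierarchy, at the price of an exponentially long horizon.

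Several questions remain open. In Section 3, each level of the hierarchy adds an exponential to the number of plans, and we do not know the optimal rate. Our constants are not optimized, and the linear bound on internal regret is proved only for fine forecast grids. Finally, it would be interesting to know how the error decreases when a bounded number of messages can be exchanged during play.

## Appendix

### Proof of the upper bounds in Theorem 10

We use harmonic weights, following Fishelson and Mohri [7]. The point to check is that each provider needs only its own demands.

Let $L=\lfloor\sqrt T\rfloor$, $H=\sum_{l=1}^L1/l\ge\frac12\ln T$ and $\omega_l=1/(lH)$. With indices taken modulo $T$, put

$$P_\tau=\sum_{l=1}^L\omega_l\,x_{\tau-l},\qquad Q_\tau=\sum_{l=1}^L\omega_l\,x_{\tau+l}.$$

Let $[P_\tau]$ be obtained by rounding each coordinate of $P_\tau$, with error at most $1/H$, to a grid of at most $H+2$ points.

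The seed provides independent lags $l_t$ with law $\omega$. Consider first the forecasts $a_t=[P_{t-l_t}]$. For $t>2L$, coordinate $i$ of $a_t$ depends only on the seed and on the past demands of provider $i$. The actual strategy uses these forecasts for $t>2L$, and 0 before. By (2), this modification changes $R$ by at most $16nL/T$, so we analyze the unmodified forecasts.

The map $x\mapsto Q-P$ is a cyclic convolution whose multiplier has modulus $\frac2H\big|\sum_{l\le L}\sin(l\theta)/l\big|$. These classical sine sums are bounded by 2 in absolute value. Parseval's identity and the triangle inequality give

$$\frac1T\sum_\tau\big\|Q_\tau-[P_\tau]\big\|^2\le\frac{25n}{H^2}.\tag{11}$$

We can write

$$TR=\sum_c\ \max_{u\in[-1,1]^n}\Big(2(u-c)\cdot M_c-N_c\|u-c\|^2\Big),$$

where $c$ ranges over the grid vectors. Furthermore,

$$\mathbb EN_c=\#\{\tau:[P_\tau]=c\},\qquad\mathbb EM_c=\sum_{\tau:\,[P_\tau]=c}(Q_\tau-c).$$

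If $N_c$ and $M_c$ are replaced by their means, the expression for $TR$ is therefore at most $\sum_\tau\|Q_\tau-[P_\tau]\|^2$.

The lags are independent, so $\operatorname{Var}N_c\le\mathbb EN_c$ and $\mathbb E\|M_c-\mathbb EM_c\|^2\le4n\,\mathbb EN_c$. Since $\|u-c\|\le2\sqrt n$, the replacement costs at most $12n\sum_c\sqrt{\mathbb EN_c}\le12n\sqrt{(H+2)^nT}$ in expectation. With (11), the actual strategy satisfies

$$\mathbb ER\le\frac{25n}{H^2}+12n\sqrt{\frac{(H+2)^n}T}+\frac{16n}{\sqrt T}=O\Big(\frac1{\log^2T}\Big).$$

By Lemma 2, $\mathbb EK_i\le\sqrt{\mathbb ER}=O(1/\log T)$. $\square$

### Proof of the upper bound in Proposition 11

We use one randomly chosen level of the tree forecaster of [6], [15]. Assume first that $q^q$ divides $T$. For $0\le k\le q$, divide time into consecutive *$k$-blocks* of length $q^k$. Fix a provider $i$, and let $v_k\in[0,1]$ be the average over the $k$-blocks of the square of its mean demand in the block.

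The seed selects $k$ uniformly in $\{1,\dots,q\}$. A $k$-block consists of $q$ sub-blocks of length $q^{k-1}$. Let $\mu_1,\dots,\mu_q$ be the mean demands of provider $i$ in these sub-blocks, and let $\bar\mu$ be their average. In sub-block $j$, the provider forecasts the average $p_j$ of $\mu_1,\dots,\mu_{j-1}$, with $p_1=0$. The usual updating formula for a variance is

$$\sum_{j=1}^q(\mu_j-\bar\mu)^2=\sum_{j=2}^q\Big(1-\frac1j\Big)(\mu_j-p_j)^2 .$$

It gives $\sum_j(\mu_j-p_j)^2\le1+2\sum_j(\mu_j-\bar\mu)^2$.

All providers use the same $k$, so the forecast vector is constant on each sub-block. Thus $K_i$ is at most the average of $|\mu_j-p_j|$ over all sub-blocks, and

$$K_i^2\le\frac1q+2(v_{k-1}-v_k).$$

Averaging over $k$ yields $\mathbb EK_i^2\le3/q$. For general $T$, fewer than $q^q$ periods are left over, and they add at most $2q^q/T$ to $K_i$. $\square$
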